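# ATTAINABLE ACCURACY OF POLYNOMIAL-TIME METHODS FOR DEGENERATE CONVEX PROGRAMS WITH EVALUATION ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth convex programs that have a KKT point and whose functions and derivatives can be evaluated only to within a known error $\eta$. The problem is scaled so that the norm of the KKT point and the Lipschitz constant of the KKT map are at most one, and all other arithmetic is exact. We describe a stabilized method that reduces the KKT residual to $O(\eta\min\{N,\sqrt{\log(1/\eta)}\})$ in time polynomial in $\log(1/\eta)$ and the number $N$ of variables and constraints. It needs no constraint qualification, strict complementarity, second-order condition, or error bound. We then show that the exponent $1/2$ is optimal. Under worst-case errors, any method that makes polynomially many evaluations leaves a residual of at least $\eta(\log(1/\eta))^{1/2-o(1)}$ on some problem with about $\log(1/\eta)$ variables, even if it is randomized and uses derivatives of any fixed order. A uniform second-order condition removes this loss locally.

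**AMS subject classifications.** 90C25, 90C30, 90C60, 65G50

## 1. Introduction.

We study how accurately the problem

$$\min \phi(z)\qquad\text{subject to } g(z)\le 0 \tag{1}$$

can be solved when $\phi:\mathsf R^n\to\mathsf R$, $g:\mathsf R^n\to\mathsf R^m$, and their derivatives are evaluated with errors of size $\eta$. The Lagrangian is $\mathcal L(z,\lambda)=\phi(z)+\lambda^Tg(z)$. We write

$$w=(z,\lambda),\qquad N=n+m,\qquad Z=\mathsf R^n\times\mathsf R^m_+,\qquad F(w)=(\mathcal L_z(z,\lambda),-g(z)).$$

The Karush–Kuhn–Tucker (KKT) points are the zeros of the residual

$$r(w)=\|(\mathcal L_z(z,\lambda),\min(\lambda,-g(z)))\|=\|w-\Pi_Z(w-F(w))\|, \tag{2}$$

where $\Pi$ denotes projection.

Wright [18] introduced the stabilized SQP method and proved that it reaches a residual of the order of the unit roundoff, even when the active constraint gradients are dependent. He identified evaluation errors as the ones that matter most. His analysis assumes the Mangasarian–Fromovitz condition, strict complementarity, and a second-order condition. For exact arithmetic, Hager [10] removed the first two assumptions, and Fernández and Solodov [8] weakened the third. Recent developments include [11, 20].

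The constants and neighborhoods in this theory depend on the conditioning of the solution. In [18], for instance, they involve the smallest nonzero singular value of the active Jacobian. The theory therefore gives no uniform guarantee for *nearly* degenerate problems, which were part of Wright's motivation. The finite-precision analyses of interior-point methods in [6, 19] also depend on conditioning. We ask what accuracy can be guaranteed without such dependence.

If work is unlimited, the answer is $O(\eta)$, since one can estimate (2) on a fine grid. For efficient methods the answer is less clear.

**Example:** Let $m=0$ and $\phi(z)=\frac12\eta^2(z_1-1)^2+\frac12z_2^2$, with $\eta$ small. At $z=(0,\sqrt\eta/2)$, the vector $v=(\eta-\eta^2,\sqrt\eta/2)$ is within $\eta$ of the gradient, so its relative error is tiny. Yet the cut $\{x\mid v^T(x-z)\le0\}$ discards the minimizer $(1,0)$. The objective error at $z$ is already $O(\eta)$, while $r(z)$ is about $\sqrt\eta/2$.

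We prove three results.

- For convex problems with a KKT point, scaled as in Section 2, a polynomial-time method attains
$$r=O\big(\eta\min\{N,\sqrt{\log(1/\eta)}\}\big)$$
with an absolute constant (Theorem 4.1). Its own arithmetic is assumed exact.
- Let $\ell=\min\{n,\log(1/\eta)\}$. Under worst-case errors, a method with fewer than $T$ evaluations of any fixed order cannot guarantee less than a constant times $\eta\sqrt\ell/\log^{3/2}T$, provided $C\log^3T\le\ell\le T$ (Theorem 5.4). So the accuracy of grid search cannot be matched in polynomial time.
- Near a KKT point around which $\mathcal L_{zz}$ is uniformly positive definite and second derivatives are Lipschitz, $O(\log\log(1/\eta))$ second-order evaluations give $r=O(\eta)$ (Theorem 6.1). The constants do not depend on the dimension, on small singular values of the Jacobian, or on strict complementarity.

Our method uses a proximal stabilization term, as in [18], but its coefficient $\mu$ *increases*, from order $\eta$ to order one. As in [18], a step may contain an error as large as $\eta/\mu$. We show that such an error adds only $O(\eta^2)$ to the squared residual. When the accumulated residual becomes large, it reveals a direction that can be frozen, and this can happen at most $N$ times.

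Increasing regularization was used by Allen-Zhu [1] and Foster et al. [9] to make stochastic gradients small, and by Ji, Lan, and Zhu [12] for stochastic variational inequalities. Their errors can be reduced by averaging, and their costs are polynomial in the reciprocal of the tolerance. For bounded errors, Devolder, Glineur, and Nesterov [7] estimate objective errors, and Berahas, Shi, and Zhou [4] analyze SQP with rank-deficient Jacobians. Singer and Vondrák [17] prove lower bounds on the objective error when only function values are available. We solve our subproblems with the accuracy certificates of Nemirovski, Onn, and Rothblum [14]. To our knowledge, the freezing step and the bounds in Theorems 4.1 and 5.4 are new.

## 2. Assumptions, Preliminary Results, and Notation.

Norms are Euclidean, or induced by Euclidean norms, unless marked otherwise. In Sections 2–5, constants in $O(\cdot)$ are absolute. We write $N_Q(y)$ for the normal cone to a convex set $Q$ at $y$.

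An *evaluation of order $p$* at $z$ returns $\phi(z)$, $g(z)$, and their derivatives through order $p$, each with an error of norm at most $\eta$. The errors are otherwise arbitrary and may depend on earlier evaluation points. Methods know $\eta$ and compute exactly with the returned numbers.

> *Standing Assumptions:* The functions $\phi$ and $g_i$ are convex and continuously differentiable near the ball $\|z\|\le5$, and evaluations are made in this ball. The map $F$ has Lipschitz constant $1$ on $Q=\{w\in Z\mid\|w\|\le5\}$. There is a KKT point $w^*$ with $\|w^*\|\le1$. Finally, $0<\eta\le10^{-3}$.

The unit bounds are a normalization. If the Lipschitz constant is $L$ and the bound on $w^*$ is $R$, we use $\phi(Rz)/(LR^2)$ and $g(Rz)/(LR)$ and rescale $\eta$ accordingly.

Convexity makes $F$ monotone on $Q$, and an evaluation of order one gives $F$ on $Q$ to within $7\eta$. From (2), $r$ has Lipschitz constant $3$ on $Q$, and

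$$h\in F(y)+N_Z(y)\quad\Longrightarrow\quad r(y)\le\|h\|. \tag{3}$$

We first remove the constraints by passing to a Yosida approximation [3]. For $x\in\mathsf R^N$, let $J(x)$ be the fixed point of the contraction $y\mapsto\Pi_Q(x-F(y)/2)$ on $Q$, and let

$$H(x)=2(x-J(x)),\qquad \delta=40\eta .$$

LEMMA 2.1. *Suppose that the standing assumptions hold. Then $H$ is monotone with Lipschitz constant $2$, and $H(w^*)=0$. With $O(\log(1/\eta))$ evaluations we can compute $\tilde J(x)\in Q$ within $10\eta$ of $J(x)$, and hence $\tilde H(x)$ within $\delta/2$ of $H(x)$. If $\|x\|<3$, then $r(\tilde J(x))\le\|H(x)\|+30\eta$.*

*Proof.* The fixed-point equation says that $H(x)\in F(J(x))+N_Q(J(x))$. Differences between two points therefore satisfy $\langle\Delta H,\Delta J\rangle\ge0$ and $\Delta x=\Delta J+\Delta H/2$. It follows that $H$ is monotone and $2$-Lipschitz and that $J$ is nonexpansive. Also, $J(w^*)=w^*$.

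When the fixed-point iteration is run with inexact values of $F$, its errors satisfy $e_{i+1}\le e_i/2+7\eta/2$ with $e_0\le10$. This gives $\tilde J$.

If $\|x\|<3$, then $\|J(x)\|\le\|w^*\|+\|x-w^*\|<5$. Hence $N_Q(J(x))=N_Z(J(x))$, and the last claim follows from (3). □

Let $V$ be an affine subspace, and let $P_V$ be the orthogonal projector onto the parallel linear subspace. For $x\in V$ and $\mu>0$, the *stabilized point* for $(V,x,\mu)$ is the unique $y\in V$ with

$$P_VH(y)+\mu(y-x)=0. \tag{4}$$

This is a proximal step [16] for the restriction of $H$ to $V$. The next lemma is the certificate argument of [14], with the errors included.

LEMMA 2.2. *Suppose that the standing assumptions hold, $\|x\|\le3$, and $10\delta\le\mu\le4$. With $O(N^2\log(1/\eta))$ values of $\tilde H$ and polynomially many arithmetic operations, we can compute $\hat y\in V$ with*

$$\|\hat y-y\|\le\delta/\mu. \tag{5}$$

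*Proof.* We may assume $\dim V\ge1$. Monotonicity gives $\|y-x\|\le\|H(x)\|/\mu\le\rho$, where $\rho=8/\mu$. Let $B$ be the ball in $V$ with center $x$ and radius $\rho$. On $B$, the computed vector $v(u)=P_V\tilde H(u)+\mu(u-x)$ has norm at most $G=2\rho(2+\mu)+\delta/2$. Set $\epsilon=\delta^2/(2\mu)$ and $\vartheta=\epsilon/(4G\rho)<1$.

Run the ellipsoid method from $B$, or bisection if $\dim V=1$. A center outside $B$ is separated from $B$. At a center $u_i\in B$, compute $v_i=v(u_i)$ and keep the half-space $\langle v_i,u_i-u\rangle\ge0$. Stop if $v_i=0$ or the volume falls below $\vartheta^{\dim V}\operatorname{vol}B$. This takes $O(N^2\log(1/\eta))$ steps.

No $u\in B$ satisfies $\langle v_i,u_i-u\rangle>\epsilon/2$ for all $i$, because the set $u+\vartheta(B-u)$ would then survive every cut. By the minimax theorem, the convex function

$$\max_{u\in B}\sum_i\alpha_i\langle v_i,u_i-u\rangle=\sum_i\alpha_i\langle v_i,u_i-x\rangle+\rho\Big\|\sum_i\alpha_iv_i\Big\|$$

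has minimum at most $\epsilon/2$ over the unit simplex. A second application of the ellipsoid method, which needs no evaluations, finds $\alpha$ with value at most $\epsilon$.

Put $\hat y=\sum\alpha_iu_i$ and $t=\sum\alpha_i\|u_i-y\|$. By (4) and monotonicity,

$$\langle v_i,u_i-y\rangle\ge\mu\|u_i-y\|^2-(\delta/2)\|u_i-y\|.$$

Averaging gives $\mu t^2-\delta t/2\le\epsilon$. Thus $\|\hat y-y\|\le t\le\delta/\mu$. □

## 3. Step Estimates.

The standing assumptions hold throughout this section. Define

$$\mu_k=10\delta\cdot2^k,\qquad K=\lceil\log_2(2/\mu_0)\rceil,\qquad\theta=100\sqrt N .$$

**Algorithm.** Set $V_0=\mathsf R^N$ and $x_0=0$. For $k=0,\dots,K-1$:

1. Apply Lemma 2.2 to $(V_k,x_k,\mu_k)$ to obtain $\hat y_k$. Set $\hat h_k=\mu_k(x_k-\hat y_k)$.
2. If $\|\hat h_k\|>\theta\delta$, make a *trial*. Set
$$x'=\tfrac12(x_k+\hat y_k),\qquad V'=\{u\in V_k\mid\langle\hat h_k,u-x'\rangle=0\},$$
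and apply Lemma 2.2 to $(V',x',\mu_{k+1})$ to obtain $\hat y'$. The trial succeeds if $\mu_{k+1}\|x'-\hat y'\|\le9\delta$.
3. After a successful trial, take the *freezing step* $(V_{k+1},x_{k+1})=(V',x')$. In all other cases, take the *ordinary step* $(V_{k+1},x_{k+1})=(V_k,\hat y_k)$.

Finally, compute $\hat y_K$ and return $\tilde J(\hat y_K)$.

Let $y_k$ be the exact stabilized point for $(V_k,x_k,\mu_k)$. We write

$$P_k=P_{V_k},\qquad h_k=P_kH(y_k)=\mu_k(x_k-y_k).$$

By (5), $\|\hat h_k-h_k\|\le\delta$.

**3.1. Ordinary Steps.** Suppose that step $k-1$ is ordinary, and put $\Delta=h_k-h_{k-1}$. We have

$$\mu_k(y_k-y_{k-1})=\mu_k(\hat y_{k-1}-y_{k-1})-h_k,$$

and the first term on the right has norm at most $2\delta$. Monotonicity now gives

$$0\le\mu_k\langle\Delta,y_k-y_{k-1}\rangle\le2\delta\|\Delta\|-\tfrac12\|\Delta\|^2-\tfrac12\big(\|h_k\|^2-\|h_{k-1}\|^2\big). \tag{6}$$

Since $2\delta\|\Delta\|-\frac12\|\Delta\|^2\le2\delta^2$, we obtain

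$$\|h_k\|^2\le\|h_{k-1}\|^2+4\delta^2. \tag{7}$$

Call $s$ a *restart* if $s=0$ or step $s-1$ is a freezing step. At every restart, $\|h_s\|\le10\delta$. For $s>0$ this follows from the test in Step 2. For $s=0$, the inequality $\langle-\mu_0y_0,y_0-w^*\rangle\ge0$ gives $\|y_0\|\le1$. In particular, no trial is made at a restart, so every trial follows an ordinary step.

LEMMA 3.1. *If $s$ is a restart and $s\le k\le K$, then*

$$\|h_k\|^2\le(100+4(k-s))\delta^2, \tag{8}$$

*and $x_k$, $y_k$, and $\hat y_k$ lie within $23\delta/\mu_s$ of $x_s$.*

*Proof.* Applying (7) from the most recent restart gives (8). Hence $y_k$, $\hat y_k$, and $x_{k+1}$ are within $(11+(k-s)/5)\delta/\mu_k$ of $x_k$. The claim follows from $\sum_{j\ge0}(11+j/5)2^{-j}<23$. □

Taking $s=0$ shows, by induction on $k$, that all these points and all trial centers have norm at most $2.3$. Every use of Lemma 2.2 is therefore justified.

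**3.2. Freezing Steps.** Suppose that a trial is made at step $k$. We use *local units*, in which a point $u$ is replaced by $\mu_k(u-x')/\delta$ and values of $H$ are divided by $\delta$. Write $\hat h_k=\gamma e$ with $\|e\|=1$ and $\gamma>\theta$. Since $x_k=\hat y_{k-1}$, (5) gives

$$y_{k-1}=\tfrac12\gamma e+d_1,\qquad y_k=-\tfrac12\gamma e+d_2,\qquad h_k=\gamma e-d_2,\qquad\|d_1\|\le2,\quad\|d_2\|\le1. \tag{9}$$

LEMMA 3.2. *If a trial is made at step $k$ and $\|h_k\|\ge\|h_{k-1}\|$, then the trial succeeds.*

*Proof.* In local units, (6) gives

$$\|\Delta\|\le4,\qquad\langle\Delta,y_k-y_{k-1}\rangle\le2.$$

Choose $\alpha\in(0,1)$ so that $\bar y=\alpha y_{k-1}+(1-\alpha)y_k$ is orthogonal to $e$, and put $\bar h=P_{V'}(h_k-\alpha\Delta)$. By (9), $\|\bar y\|\le2$ and $\|\bar h\|\le5$.

Let $y'$ be the exact stabilized point of the trial, so that $h'=P_{V'}H(y')=-2y'$. Average the monotonicity inequalities for the pairs $(y',y_{k-1})$ and $(y',y_k)$ with weights $\alpha$ and $1-\alpha$. Since $y'-\bar y$ is parallel to $V'$, the result is

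$$0\le\langle h'-\bar h,y'-\bar y\rangle+\alpha(1-\alpha)\langle\Delta,y_k-y_{k-1}\rangle.$$

Thus $\langle h'-\bar h,h'+2\bar y\rangle\le1$. Completing the square gives

$$\|h'\|\le\tfrac12\|\bar h-2\bar y\|+\tfrac12\|\bar h+2\bar y\|+1\le\big(\|\bar h\|^2+4\|\bar y\|^2\big)^{1/2}+1<8.$$

The computed value of $h'$ has error at most $1$, so the test is passed. □

It follows by induction that, in the original units,

$$\|h_k\|\le(\theta+3)\delta\ \text{ for all }k,\qquad\|h_k\|\le(\theta+1)\delta\ \text{ if step }k\text{ is ordinary}. \tag{10}$$

Both bounds hold at a restart. Otherwise step $k-1$ is ordinary, and (7) gives the first bound. If step $k$ is also ordinary, then either $\|\hat h_k\|\le\theta\delta$ or a trial failed. In the latter case $\|h_k\|<\|h_{k-1}\|$ by Lemma 3.2. Either case gives the second bound.

After freezing $e$, the algorithm ignores the component of $H$ along $e$. The next lemma shows that this component stays under control, because later iterates lie almost midway between two points at which $P_kH$ is small.

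LEMMA 3.3. *If step $k$ is a freezing step, then*

$$\|P_kH(y_K)\|^2\le\Big(1+\frac1{5N}\Big)\|P_{k+1}H(y_K)\|^2+8\theta^2\delta^2.$$

*Proof.* In local units, write $P_kH(y_K)=te+v$, where $v=P_{k+1}H(y_K)$. We have $y_K\perp e$, and Lemma 3.1 with $s=k+1$ gives $\|y_K\|\le11.5$. For $i=k-1$ and $i=k$, monotonicity gives $\langle te+v-h_i,y_K-y_i\rangle\ge0$. By (9) and (10),

$$t\langle e,y_i\rangle\le13.5\|v\|+(\theta+3)(\gamma/2+13.5).$$

Since $\gamma>\theta\ge100$, we have $\langle e,y_{k-1}\rangle\ge0.48\gamma$ and $\langle e,y_k\rangle\le-0.48\gamma$. Hence

$$|t|\le(29/\theta)\|v\|+2\theta,$$

and so $t^2\le\|v\|^2/(5N)+8\theta^2$. □

## 4. Attainable Accuracy.

Let $\nu$ be the number of freezing steps. Each lowers the dimension of $V_k$, so $\nu\le N$. Since $P_0=I$ and $P_KH(y_K)=h_K$, repeated use of Lemma 3.3 gives

$$\|H(y_K)\|^2\le2\big(\|h_K\|^2+8\nu\theta^2\delta^2\big). \tag{11}$$

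If step $k$ is a freezing step and $s$ is the preceding restart, then (8) implies $(\theta-1)^2<100+4(k-s)$, so $k-s\ge\theta^2/5$. Together with (8) and (10), this yields

$$\nu\theta^2\le\min\{10^4N^2,5K\},\qquad\|h_K\|^2\le\min\{(\theta+3)^2,100+4K\}\,\delta^2. \tag{12}$$

These estimates give our first main result.

THEOREM 4.1. *Suppose that the standing assumptions hold. The algorithm makes $O(N^2\log^3(1/\eta))$ evaluations of order one and a number of exact arithmetic operations polynomial in $N$ and $\log(1/\eta)$. It returns $w\in Q$ with*

$$r(w)\le C\eta\min\big\{N,\sqrt{\log(1/\eta)}\big\},$$

*where $C$ is an absolute constant.*

*Proof.* Since $\mu_K\ge2$, (5) gives $\|H(\hat y_K)\|\le\|H(y_K)\|+\delta$. The bound follows from (11), (12), Lemma 2.1, and $K=O(\log(1/\eta))$. Lemma 2.2 is used at most $2K+1$ times, and each value of $\tilde H$ costs $O(\log(1/\eta))$ evaluations. Projection onto $Q$ consists of projection onto $Z$ followed by scaling. □

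Convexity entered only through monotonicity of $F$. The theorem therefore also holds for a monotone variational inequality over any closed convex set $Z$, under the same normalization, if $F$ is available to within $\eta$ and one can project exactly onto $Q$.

## 5. A Lower Bound.

We now take $m=0$, so that $r(z)=\|\nabla\phi(z)\|$. Fix $p\ge1$, let $\ell=\min\{n,\log(1/\eta)\}$, and let $T\ge2$ be an integer with

$$C_p\log^3T\le\ell\le T. \tag{13}$$

Here $C_p$ is a sufficiently large constant depending only on $p$, so (13) forces $T$ to be large. Consider a possibly randomized method that evaluates at $z^1,\dots,z^{T-1}$ and returns $z^T$, all in the ball of radius $5$.

Our test function has many blocks of variables, called levels, on decreasing length scales. The correct value of each block is a random function of the earlier blocks. Correcting one block thus makes all work on later blocks useless. The errors conceal only $O(\log T)$ levels at a time, but they are placed so that the cost of learning consecutive levels doubles from each level to the next.

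**5.1. The Test Function.** Set

$$d=\lceil100\log T\rceil,\qquad a=(80d\log T)^{-1/2},\qquad q=\lfloor c'_p\ell/\log T\rfloor,$$

where $c_p'>0$ is small enough that $qd\le\ell$. We work for now in $\mathsf R^{qd}$, with blocks $z_1,\dots,z_q\in\mathsf R^d$.

Let $\beta:\mathsf R\to[0,1]$ be smooth and $1$-periodic, with $\beta'=O(T)$ and $\beta''=O(T^2)$. We require $\beta$ to vanish near the integers and to equal $1$ at distance at least $1/(2T)$ from them. For $j\le q$, $l\le d$, and $u\in\mathsf R^{(j-1)d}$, define

$$c_{jl}(u)=\cos\Big(\sum_{s=0}^{T-1}U_{j,l,s,\lfloor u-s/T\rfloor}\prod_i\beta\big([u]_i-s/T\big)\Big).$$

Here $[u]_i$ are the scalar components of $u$, the shift and floor act componentwise, and the $U$'s are independent and uniform on $[0,2\pi]$. Shifted grids of this kind go back to dimension theory; see [15]. We need three properties.

(a) Each $c_{jl}$ is smooth, since the products vanish near cell boundaries. Its first and second partial derivatives are $O(T^4)$.

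(b) If $\|u-u'\|_\infty\ge1$, then $c_{jl}(u)$ and $c_{jl}(u')$ involve disjoint sets of $U$'s.

(c) For fixed $u$, $c_{jl}(u)$ is the cosine of a uniformly distributed angle. Indeed, each component of $u$ gives $\beta<1$ for at most one $s$. There are fewer than $T$ components, so some product equals $1$.

For $\xi\in\mathsf R^d$, let

$$b_j(\xi,u)=a\sum_{l=1}^d\sin([\xi]_l)\,c_{jl}(u).$$

Then $|b_j|\le2$ and $\|\nabla^2_{\xi\xi}b_j\|\le a\le1/4$. By (a), there is $\Gamma=T^{O(1)}\ge1$ that bounds the norms of $\nabla_ub_j$, $\nabla^2_{u\xi}b_j$, and $\nabla^2_{uu}b_j$. We take $\Gamma$ also to bound the Lipschitz constant of $(\xi,u)\mapsto\xi-\nabla_\xi b_j$ from the maximum norm to the Euclidean norm. Set

$$\Lambda=1000T\Gamma,\qquad A=\Lambda^4,\qquad P=A^{q+1}.$$

Since $\log A=O(\log T)$, we can fix $c'_p$ so that

$$P^{10(p+1)}\le1/\eta. \tag{14}$$

Now define $\xi_j=A^jz_j$ and $u_j=(\Lambda^{j-i}\xi_i)_{i<j}$, and let

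$$f(z)=\sum_{j=1}^qA^{-j}\Big[\tfrac12\|\xi_j\|^2-b_j(\xi_j,u_j)\Big],\qquad G_j(z)=\xi_j-\nabla_\xi b_j(\xi_j,u_j).$$

We write $f_0$ for the quadratic part of $f$ and $G=(G_1,\dots,G_q)$. For $j\le q+1$, let $D_j(z,z')=\|u_j-u'_j\|_\infty$, with $D_1=0$. Then

$$D_{j+1}=\Lambda\max\{D_j,\|\xi_j-\xi'_j\|_\infty\},\qquad\|G_j(z)-G_j(z')\|\le(\Gamma/\Lambda)D_{j+1}(z,z'). \tag{15}$$

LEMMA 5.1. *For every choice of the $U$'s,*

$$\tfrac12A\,I\preceq\nabla^2f\preceq\tfrac32A^qI,\qquad\|\nabla f-G\|\le0.01,\qquad|f-f_0|\le0.01,$$

*and the minimizer of $f$ has norm at most $0.1$.*

*Proof.* Given a direction $v$, put $\tilde v_j=A^{j/2}v_j$. The second derivative of $f_0$ along $v$ is $\|\tilde v\|^2$. The second derivative of $A^{-j}b_j(\xi_j,u_j)$ along $v$ is the Hessian form of $b_j$ at the vector $(\tilde v_j,(\Lambda^{i-j}\tilde v_i)_{i<j})$. Its absolute value is at most $a\|\tilde v_j\|^2+3(\Gamma/\Lambda)\|\tilde v\|^2$. The sum of these bounds over $j$ is at most $\frac12\|\tilde v\|^2$, which proves the first claim.

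For $i<j$, the gradient of $A^{-j}b_j$ with respect to $z_i$ is $(\Lambda/A)^{j-i}$ times a block of $\nabla_ub_j$. Hence $\|\nabla f-G\|\le q\Gamma\Lambda/A$. Also, $|f-f_0|\le4/A$. Finally, $\|\nabla f(0)\|\le T$, so the minimizer has norm at most $2T/A$. □

**5.2. The Errors.** For the $t$th evaluation, define the counts

$$n_j^t(R)=\#\{s\le t\mid D_j(z^s,z^t)\le R\}.$$

Level $j\ge2$ is *hidden* at time $t$ if

$$n_j^t(1)<\tfrac23\,n_{j-1}^t(4). \tag{16}$$

All other levels are *exposed*. The *nominal answer* at $z^t$ consists of the value $f_0(z^t)$, a gradient, and zero for all higher derivatives. Block $j$ of the gradient is $G_j(z^t)$ if level $j$ is exposed and $\xi_j^t$ if it is hidden. In the *nominal run*, the method receives $\eta$ times these answers.

LEMMA 5.2. *At most $5\log T$ levels are hidden at any time, and the nominal gradient is within $1/4$ of $G(z^t)$.*

*Proof.* The numbers $n_j^t(4)$ lie in $[1,T]$ and are nonincreasing in $j$. By (15), $n^t_{j+1}(4)\le n^t_j(1)$. A hidden level $j$ thus has $n^t_{j+1}(4)<\frac23n^t_{j-1}(4)$. This can occur for at most $\log_{3/2}T$ levels of each parity, and $2\log_{3/2}T\le5\log T$. Each hidden level contributes at most $a^2d=1/(80\log T)$ to the squared error. □

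LEMMA 5.3. *In the nominal run, with probability at least $1-T^{-3}$,*

$$\|G(z^T)\|^2\ge\frac{a^2d}{400}\left\lfloor\frac q{\lfloor\log_2T\rfloor+2}\right\rfloor.$$

*Proof.* Call $(t,j)$ *fresh* if there is no $s<t$ at which level $j$ was exposed and $D_j(z^s,z^t)<1$. We first show that $G_j(z^t)$ is large for all fresh pairs.

Condition on the method's random choices and on the $U$'s used in the answers before time $t$. This determines $z^t$ and whether $(t,j)$ is fresh. If it is fresh, then by (b) and (c), the $d$ numbers $c_{jl}(u_j^t)$ are independent cosines of uniform angles.

Each component of $G_j(z^t)$ has the form $x-ac\cos x$, with $x$ fixed and $c$ one of these cosines. If $|x|\ge2a$, its magnitude is at least $a$. Otherwise $\cos x\ge1/2$, and with probability at least $1/3$ we have $|c|\ge1/2$ and $cx\le0$. In either case the magnitude is at least $a/4$ with probability at least $1/3$. By Hoeffding's inequality, this holds for at least $d/6$ components, except with probability $e^{-d/18}$. There are at most $T^2$ pairs. So with probability at least $1-T^{-3}$,

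$$\|G_j(z^t)\|\ge a\sqrt d/10\qquad\text{for every fresh }(t,j). \tag{17}$$

Let $t_j$ be the first $t\le T$ with $D_{j+1}(z^t,z^T)\le3$. Call level $j$ *blind* if $(t_j,j)$ is fresh. For a blind level, (15) and (17) give

$$\|G_j(z^T)\|\ge a\sqrt d/10-3\Gamma/\Lambda\ge a\sqrt d/20.$$

It remains to show that any $\lfloor\log_2T\rfloor+2$ consecutive levels include a blind one.

If level $j$ is not blind, choose $s_j<t_j$ at which level $j$ was exposed and $D_j(z^{s_j},z^{t_j})<1$. Then $D_j(z^{s_j},z^T)\le1+3/\Lambda\le2$. Define the nonempty set

$$S_j=\{s\le s_j\mid D_j(z^s,z^{s_j})\le1\}.$$

Suppose that neither $j-1$ nor $j$ is blind. Every $s\in S_j$ has $D_j(z^s,z^T)\le3$, and hence $s\ge t_{j-1}>s_{j-1}$. So $S_{j-1}$ and $S_j$ are disjoint, and all their elements are at most $s_j$. Moreover, $D_{j-1}(z^s,z^{s_j})$ is at most $1/\Lambda$ for $s\in S_j$ and at most $1+2+2/\Lambda\le4$ for $s\in S_{j-1}$. Since (16) fails at time $s_j$,

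$$|S_j|=n_j^{s_j}(1)\ge\tfrac23\,n_{j-1}^{s_j}(4)\ge\tfrac23\big(|S_{j-1}|+|S_j|\big).$$

Thus $|S_j|\ge2|S_{j-1}|$. As $1\le|S_j|\le T$, at most $\lfloor\log_2T\rfloor+1$ consecutive levels can fail to be blind. □

**5.3. Higher Derivatives.** Accurate Hessians of $f$ could reveal the hidden levels. We therefore replace $f$ by a nearby function that is almost affine around each evaluation point. The random shifts we use are the exponential shifts familiar from graph decomposition [13].

On the ball $B$ of radius $6$, both $\|\nabla f\|$ and $\|\nabla^2f\|$ are at most $P$. Take a $P^{-2}$-net $X\subset B$ with $|X|\le(13P^2)^{qd}\le e^P$. Let $E_v$, $v\in X$, be standard exponential variables, independent of each other and of everything above. Define

$$L_v(z)=f(v)+\langle\nabla f(v),z-v\rangle+P^{-4}E_v,\qquad\psi(z)=P^{-8}\log\sum_{v\in X}\exp(P^8L_v(z)).$$

The function $\psi$ is smooth and convex. With probability at least $1-e^{-P}$,

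$$\max_vE_v\le2P. \tag{18}$$

When (18) holds, $|\psi-f|\le4P^{-3}$ on $B$. By Lemma 5.1, $\psi$ then has a minimizer in the unit ball. For $\|z\|\le5$ and any unit vector $e$, convexity gives

$$\langle\nabla\psi(z),e\rangle\le P^2\big[\psi(z+P^{-2}e)-\psi(z)\big]\le\langle\nabla f(z),e\rangle+9/P.$$

Hence

$$\|\nabla\psi(z)-\nabla f(z)\|\le9/P\qquad(\|z\|\le5). \tag{19}$$

Next, give $X$ the probability weights proportional to $\exp(P^8L_v(z))$, and let $\pi(z)$ be one minus the largest weight. For $k\ge2$, the $k$th derivative of $\psi$ along a unit vector $e$ is $P^{8(k-1)}$ times the $k$th cumulant of $\langle\nabla f(v),e\rangle$. Cumulants of these orders are unchanged by a shift. Taking moments about the slope with the largest weight, we obtain constants $\kappa_k$ with

$$\|D^k\psi(z)\|\le\kappa_kP^{9k}\pi(z). \tag{20}$$

Fix $z$ and $f$. Conditionally on the other shifts, the exponential tail gives

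$$\Pr\Big[L_v(z)>\max_{v'\ne v}L_{v'}(z)+P^{-6}\Big]\ge e^{-P^{-2}}\Pr\Big[L_v(z)>\max_{v'\ne v}L_{v'}(z)\Big].$$

Take expectations and sum over $v$. With probability at least $1-P^{-2}$, one $L_v(z)$ exceeds all others by $P^{-6}$, and then $\pi(z)\le e^{P-P^2}$. The nominal run is independent of the $E_v$. So with probability at least $1-T/P^2$,

$$\|D^k\psi(z^t)\|\le\tfrac12\qquad(2\le k\le p,\ t\le T). \tag{21}$$

We can now state the second main result.

THEOREM 5.4. *For each $p\ge1$ there are constants $c_p,C_p>0$ with the following property. Let $\ell=\min\{n,\log(1/\eta)\}$, and let $T\ge2$ satisfy (13). Consider any randomized method that makes fewer than $T$ evaluations of order $p$ in the ball of radius $5$ and returns a point $\hat z$ of that ball. There are a strongly convex $\phi\in C^\infty(\mathsf R^n)$ and a rule for choosing errors of size at most $\eta$ such that $\|D^k\phi\|\le1$ for $2\le k\le p+1$, the minimizer of $\phi$ lies in the unit ball, and*

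$$\|\nabla\phi(\hat z)\|\ge c_p\,\eta\,\frac{\sqrt\ell}{\log^{3/2}T}$$

*with probability at least $1/2$.*

*Proof.* By adding unused evaluations, we may assume that there are exactly $T-1$. Regard $\psi$ and the nominal answers as functions of the first $qd$ coordinates of $z\in\mathsf R^n$, and set

$$\phi(z)=\eta\big(\psi(z)+\|z\|^2/(2P)\big).$$

The derivative bounds follow from (14) and (20). Under (18), the minimizer of $\phi$ lies in the unit ball, since its norm is at most that of any minimizer of $\psi$.

The error rule returns $\eta$ times the nominal answer whenever each of its entries is correct to within $\eta$. Otherwise it returns exact values.

Let $\mathcal E$ be the event that (18), (21), and the conclusion of Lemma 5.3 hold for the nominal run. It has probability at least $1/2$. On $\mathcal E$, Lemmas 5.1 and 5.2, the bound on $|\psi-f|$, (19), and (21) show that every nominal answer is admissible. The actual run then coincides with the nominal run, and

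$$\|\nabla\phi(z^T)\|\ge\eta\big(\|G(z^T)\|-0.1\big)\ge\eta\big(c\sqrt q/\log T-0.1\big)$$

for an absolute $c>0$. For large $C_p$, this gives the stated bound.

By averaging, there is a fixed choice of the $U$'s and $E_v$'s for which $\mathcal E$ has probability at least $1/2$ over the method's own randomness. This choice necessarily satisfies (18). □

COROLLARY 5.5. *Fix $p$, let $m=0$ and $n=\lceil\log(1/\eta)\rceil$, and let $\eta\to0$. Consider methods that use evaluations of order $p$ and meet their guarantee with probability greater than $1/2$ on every problem satisfying the standing assumptions.*

*(i) The best residual that can be guaranteed with a number of evaluations polynomial in $n$ and $\log(1/\eta)$ is $\eta(\log(1/\eta))^{1/2+o(1)}$.*

*(ii) For any fixed $C_0$, a guarantee of $C_0\eta$ requires at least $\exp(c\log^{1/3}(1/\eta))$ evaluations, where $c>0$ depends on $p$ and $C_0$.*

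*Proof.* Here $\ell=\log(1/\eta)$, and we may increase $T$ so that $T\ge\ell$. In (i), $\log T=O(\log\ell)$, so Theorems 4.1 and 5.4 give the two bounds. In (ii), either the first inequality in (13) fails or $c_p\sqrt\ell\le C_0\log^{3/2}T$. Both alternatives give the claim. □

By comparison, choosing the point with the smallest measured residual on an $\eta$-net of $Q$ always gives $r\le17\eta$. The loss in Corollary 5.5 is thus caused by the limit on the number of evaluations.

## 6. A Uniform Second-Order Condition.

The problems in Theorem 5.4 have unique nondegenerate minimizers, but their curvature is very small. We now show that with a uniform bound on curvature, degeneracy of the constraints causes no loss. In this section we count only evaluations, and we replace the standing assumptions by the following one, which allows nonconvex problems.

ASSUMPTION 1. *There are a KKT point $w^*=(z^*,\lambda^*)$ and constants $\sigma,\rho\in(0,1]$ and $M\ge\max\{1,\|\lambda^*\|\}$ with these properties. For $\|z-z^*\|\le\rho$, the first and second derivatives of $\phi$ and $g$ are bounded by $M$, and the second derivatives are $M$-Lipschitz. For such $z$, and all $\lambda\ge0$ with $\|\lambda-\lambda^*\|\le2\rho$, we have $\mathcal L_{zz}(z,\lambda)\succeq\sigma I$.*

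Constants below depend only on $\sigma$, $\rho$, and $M$, which are known to the method. Fix $\lambda^0\ge0$ with $\|\lambda^0-\lambda^*\|\le\rho/4$, and suppose that $\|z^k-z^*\|\le\epsilon_k$. An evaluation of order two at $z^k$ gives quadratic models $\phi^k$ and $g^k$. Let $F^k$ be their KKT map. For some constant $C_1$, the two blocks of $F^k(w^*)-F(w^*)$ have norms at most $C_1(\epsilon_k^2+\eta)$ and $C_1(\epsilon_k^3+\eta)$, respectively.

Set $\mu=8C_1(\epsilon_k^3+\eta)/\rho$, and let $(z^{k+1},\lambda^{k+1})$ be the saddle point of

$$\min_z\ \max_{\lambda\ge0,\ \|\lambda-\lambda^0\|\le\rho}\ \phi^k(z)+\lambda^Tg^k(z)-\tfrac12\mu\|\lambda-\lambda^0\|^2. \tag{22}$$

This combines the stabilization of [18] with the quadratic constraint models of Anitescu [2], who obtained order $3/2$ with exact data. For small $\eta$, the Hessian in $z$ is at least $(\sigma/2)I$, so the saddle point exists and is unique.

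Write $(\Delta z,\Delta\lambda)=w^{k+1}-w^*$. Adding the variational inequalities for (22) and for $w^*$ gives

$$\tfrac\sigma2\|\Delta z\|^2+\mu\|\Delta\lambda\|^2\le C_1(\epsilon_k^2+\eta)\|\Delta z\|+\tfrac38\mu\rho\|\Delta\lambda\|.$$

If $\epsilon_k$ and $\eta$ are below suitable constants, Young's inequality yields

$$\tfrac\sigma4\|\Delta z\|^2+\tfrac\mu2\|\Delta\lambda\|^2\le\frac{C_1^2(\epsilon_k^2+\eta)^2}\sigma+\frac{9\mu\rho^2}{128}\le\frac{\mu\rho^2}8. \tag{23}$$

THEOREM 6.1. *Suppose that Assumption 1 holds. There are positive constants $\bar\epsilon$, $\bar\eta$, and $C$, depending only on $\sigma$, $\rho$, and $M$, with the following property. If $\eta\le\bar\eta$, $\|z^0-z^*\|\le\bar\epsilon$, and $\lambda^0\ge0$ satisfies $\|\lambda^0-\lambda^*\|\le\rho/4$, then $O(\log\log(1/\eta))$ evaluations of order two and exact solutions of (22) produce $w$ with $r(w)\le C\eta$.*

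*Proof.* By (23), we may take $\epsilon_0=\bar\epsilon$ and $\epsilon_{k+1}=C_2(\epsilon_k^3+\eta)^{1/2}$ for a constant $C_2$. For small $\bar\epsilon$ and $\bar\eta$, this sequence stays in $(0,\bar\epsilon]$ and reaches $2C_2\sqrt\eta$ or less in $O(\log\log(1/\eta))$ steps.

At the next step, $\mu=O(\eta)$ and $\|z^{k+1}-z^k\|=O(\sqrt\eta)$. Hence $F^k(w^{k+1})-F(w^{k+1})=O(\eta)$. By (23), $\|\lambda^{k+1}-\lambda^0\|\le3\rho/4$, so the ball constraint in (22) is inactive. The result follows from (3). □

Problems with Lipschitz second derivatives that satisfy the second-order condition of [10], including those of [18], can be put in this form by a standard rescaling [5]. Replacing $g_i$ by $(e^{\kappa g_i}-1)/\kappa$ preserves the KKT points and adds $\kappa\sum_i\lambda_i^*\nabla g_i\nabla g_i^T$ to $\mathcal L_{zz}(z^*,\lambda^*)$. The sum is positive definite for large $\kappa$. The constants in Theorem 6.1 then refer to the rescaled problem.

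## 7. Discussion.

Two features of our model deserve comment. First, we have analyzed evaluation errors only. The upper bounds do not account for rounding in the subproblem solvers, and the ellipsoid method is used to obtain a polynomial bound rather than a practical code. The lower bound allows unlimited exact computation between evaluations.

Second, the errors in Theorem 5.4 are adversarial and depend on earlier evaluation points. For a deterministic method that never repeats a point, they can be regarded as a fixed function of the point. We do not claim that a particular floating-point program produces them.

Two quantitative gaps remain. For $n$ of order $\log(1/\eta)$, our bounds for polynomial-time methods differ by a factor of order $(\log\log(1/\eta))^{3/2}$. In terms of the dimension alone, the upper bound is of order $N\eta$, while the lower bound is of order $\sqrt N\,\eta$ up to logarithms of the number of evaluations. We do not know the correct power of $N$.
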